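# Memorisation in local diffusion models from the straightening of domain walls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equivariant local score machine trained on one white and one black image, the standard example of a diffusion model that is creative because it is local. Its samples have been predicted to be correlated over a distance proportional to the patch radius $\Delta$, on the assumption that information stops spreading when the early diffusive regime ends. We prove that in two dimensions it does not stop. On periodic grids of side $o(\Delta^{5/4}/\log^{1/4}\Delta)$, the exact reverse ODE returns a training image, pixel for pixel, with probability at least $1/2-o(1)$. In one dimension the same probability is exponentially small in the ratio of grid size to patch size.

## 1 Motivation

A magnet that is suddenly cooled orders in two stages. Small fluctuations first grow into domains, and the walls between the domains then move and straighten. A linear theory describes the first stage, but the second decides what the magnet finally looks like.

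In this work we ask whether a *local diffusion model* has such a second stage. Neogi & Iqbal (2026) describe the first stage by an effective field theory. Their main example is the equivariant local score (ELS) machine trained on the two constant images $\pm1$, with square patches of radius $\Delta$. They find a diffusive regime ending at $\bar\alpha\sim\Delta^{-2}$, with correlation length $\xi\sim\Delta$. They take this to be the correlation length of the finished sample, since afterwards each patch should simply snap to a training patch.

This picture suggests a question: *how large must the patch be for the machine to memorise?* If $\xi\sim\Delta$, the patch must be comparable to the image, because otherwise many distant regions would have to choose the same colour by chance. We show that this is correct in one dimension and false in two. On an $L\times L$ grid, a patch of radius $L^{4/5+o(1)}$ already reproduces a training image with probability at least $1/2-o(1)$. The argument works directly with the nonlinear lattice equation. The two longer proofs are in the appendices.

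### 1.1 Previous work

**Local score machines** were introduced by Kamb & Ganguli (2025), who use the $\pm1$ example to show how locality produces new images. Assuming convergence, they show that each generated pixel agrees with the majority of its patch. This restricts the possible samples without giving their probabilities. Ambrogioni (2026) studies the soft modes of the same example and predicts the scale that seeds the domains from the linearised dynamics. Hunt, Kamb & Ganguli (2026) ask when a noisy patch carries enough information to identify a training image. Our question is whether distant patches choose the same one. We know of no earlier proof of correlations beyond order $\Delta$ in this model.

**Coarsening** of two-dimensional ferromagnets is observed to end in a uniform state or in stripes (Spirin, Krapivsky & Redner, 2001). Barros, Krapivsky & Redner (2009) predict the probabilities from critical percolation, by a physical argument supported by simulations. Our result is a rigorous lower bound of this kind for the ELS machine. Bagnoli & Mencarelli (2026) find numerically that wide-range majority automata freeze at a radius of curvature growing faster than the range. Rigorous continuum descriptions of related dynamics include De Masi et al. (1994) and Hairer, Lê & Rosati (2023).

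**Comparison methods** supply our tools. We use the principle that typical trajectories of a monotone system avoid unstable states (Hirsch, 1988), and the sliding method (Berestycki & Nirenberg, 1991). Lemma 1 is a quantitative lattice relative of theorems on disjoint minimal surfaces (Frankel, 1966; Hoffman & Meeks, 1990; see Cozzi & Thompson, 2026, for a nonlocal half-space theorem). Deducing flatness from approximate monotonicity in many directions follows an idea of Cinti, Serra & Valdinoci (2019).

## 2 Theory

### 2.1 The two-sample machine and what it does

Fields on the $L\times L$ grid are regarded as periodic functions on $\mathbb Z^2$, and $\langle\cdot\rangle$ is the average over the grid. The patch about $x$ is $\Omega_x=x+\{-\Delta,\dots,\Delta\}^2$. We write

$$w=2\Delta+1,\qquad \Lambda=L/w\ge1,\qquad Af(x)=w^{-2}\sum_{y\in\Omega_x}f(y).$$

The reverse process starts at $\bar\alpha=0$ from independent standard Gaussians $\phi_0(x)$ and follows

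$$\frac{\partial\phi}{\partial\bar\alpha}=\frac{\kappa}{1-\bar\alpha}\Big(-\phi+\frac{m}{\sqrt{\bar\alpha}}\Big),\qquad m(x)=\tanh\Big(\frac{\sqrt{\bar\alpha}}{1-\bar\alpha}\sum_{y\in\Omega_x}\phi(y)\Big).\tag{1}$$

The probability flow ODE of Song et al. (2021) has $\kappa=\frac12$, and the equation as written by Neogi & Iqbal has $\kappa=1$. Everything below holds for both.

It is convenient to rescale the patch sums and the time:

$$z=\frac{wA\phi}{(1-\bar\alpha)^{\kappa}},\qquad \theta=\kappa w\int_0^{\bar\alpha}\frac{da}{\sqrt a\,(1-a)^{1+\kappa}},\qquad b=\frac{w\sqrt{\bar\alpha}}{(1-\bar\alpha)^{1-\kappa}}.$$

The time $\theta$ runs over $[0,\infty)$, and (1) becomes

$$\frac{\partial z}{\partial\theta}=Am,\qquad m=\tanh(bz),\qquad z(0)=G:=wA\phi_0.\tag{2}$$

For $\kappa=\frac12$ we have $b=\theta$. In both cases $b$ is nondecreasing and $\min(\theta,w)/8\le b\le\theta$. In terms of the time average $u=\theta^{-1}\int_0^\theta m\,d\theta'\in(-1,1)$,

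$$z=G+\theta Au,\qquad \phi=(1-\bar\alpha)^\kappa\big(\phi_0+\theta u/w\big),\tag{3}$$

and $(1-\bar\alpha)^\kappa\theta/w\to1$ as $\bar\alpha\to1$.

Two properties will be used throughout. First, (2) is *monotone*. Its right-hand side is nondecreasing in every coordinate, so initial data $G_1\le G_2$ give $z_1\le z_2$ at all times. It follows that $m_1\le m_2$, that $u_1\le u_2$, and that $z_2-z_1$ is nondecreasing in time.

Second, suppose that $z>0$ at every site at some time. Then $z$ increases to infinity, $m\to1$, and (3) gives $\phi\to+1$ everywhere. We say that the sample is *locked* to $+1$, and likewise for $-1$. A locked sample ends as an exact copy of a training image.

### 2.2 Correlations in the diffusive regime

The diffusive regime is $\theta=O(1)$, and there the scale $\Delta$ can be confirmed directly. Differentiating (2) and using $b\le\theta$ gives the entrywise bounds

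$$wA\le \frac{\partial z}{\partial\phi_0}\le w\,e^{\theta^2A/2}A.$$

For a standard Gaussian vector $X$, the covariance of $f(X)$ and $g(X)$ equals $\int_0^1\mathbb E[\nabla f(X)\cdot\nabla g(X_t)]\,dt$, where $X_t$ is a copy of $X$ with correlation $t$. The lower bound therefore gives $\operatorname{Var}z(x)\ge1$. For $j\ge1$ the entries of $A^j$ are at most $w^{-2}$ and vanish beyond sup-distance $j\Delta$. Hence, at sup-distance $r\geq2\Delta$ on the grid,

$$0\le\operatorname{Corr}\big(z(x),z(y)\big)\le\sum_{j\ge r/\Delta-2}\frac{\theta^{2j}}{j!}.\tag{4}$$

Any order on scales much larger than $\Delta$ must be created after this regime.

### 2.3 Memorisation and mutual information

Our main result is that such order is created.

**Theorem.** *For every $\eta\in(0,\frac1{20})$ there is a constant $C_\eta$ such that, if $\Delta\ge C_\eta\Lambda^4\log(2\Lambda)$ and $\theta_*=\exp(C_\eta\Lambda^{11})$, then*

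$$\boxed{\ \mathbb P\big(\text{the sample is locked to a training image by time }\theta_*\big)\ \ge\ \tfrac12-\eta\ }\tag{5}$$

For large $\Delta$ the hypothesis holds whenever $w\le L=o(\Delta^{5/4}/\log^{1/4}\Delta)$. The effect also does not require the singular endpoint $\bar\alpha=1$. Since $\theta\ge w\sqrt{\bar\alpha}$, for $\Lambda\le(\log\Delta)^{1/12}$ the locking in (5) has occurred by $\bar\alpha=\Delta^{-2+o(1)}$.

To express (5) as mutual information, let $\sigma=\operatorname{sign}\phi$ and $\rho(x)=\mathbb E[\sigma(0)\sigma(x)]$. Translation invariance gives $\langle\rho\rangle=\mathbb E[\langle\sigma\rangle^2]$, whose lower limit as $\bar\alpha\to1$ is at least $\frac12-\eta$. By sign symmetry, the mutual information between $\sigma(0)$ and $\sigma(x)$ is $i(\rho(x))$, where

$$i(\rho)=\tfrac{1+\rho}2\log_2(1+\rho)+\tfrac{1-\rho}2\log_2(1-\rho).$$

This function is convex, and increasing for $\rho\ge0$, so

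$$\liminf_{\bar\alpha\to1}\ \frac1{L^2}\sum_xI\big(\sigma(0);\sigma(x)\big)\ge i(\tfrac12-\eta),\qquad i(\tfrac12)>0.18\text{ bits}.\tag{6}$$

By data processing the same bound holds for the pixel values.

Similarly, near the end of the process at least a fraction $\frac13-2\eta$ of all separations have $\rho\ge\frac14$. Only about $\pi/16$ of all separations are shorter than $L/4$. Thus no bound $\xi\le C\Delta$ can hold uniformly in the grid size.

### 2.4 Straight domain walls

The mechanism is geometric. Run the machine from the given noise, and also from slightly brighter and slightly darker versions of it. The brighter run dominates every small translate of the darker one. At late times both nearly obey the majority rule, and the white region of the darker run is separated from the black region of the brighter run. Two such regions can only face each other along straight walls.

To make this precise, let $f:\mathbb Z^2\to[0,1]$, $\ell\ge1$ and $\delta\in(0,1)$. A *track* of $f$ is a continuous curve with two properties:

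1. It lies in a rectangle of length $\ell w$ and width $\delta\ell w$, and joins the two short sides.
2. Around each of its points, the average of $f$ over the sites within distance $\Delta/10$ exceeds $\frac12$.

Its *direction*, in $\mathbb R/\pi\mathbb Z$, is that of the long sides.

**Lemma 1.** *For each $\delta$ there is a constant $K$ with the following property. Let $\ell,s\ge1$, and let $p,q:\mathbb Z^2\to[0,1]$ have nonempty supports $R,U$, with*

$$\sum_{\Omega_x}p\ge\frac{w^2}2-sw\quad(x\in R),\qquad \sum_{\Omega_x}q\ge\frac{w^2}2-sw\quad(x\in U).\tag{7}$$

*If $\min\big(w,\operatorname{dist}(R,U)\big)\ge Ks\ell^2$, then $p$ and $q$ have tracks with the same direction.*

The proof is in Appendix A. Note that the required separation is measured in pixels, while the length $\ell$ of the wall is measured in patches.

For the reverse process we take $\delta=\eta/100$ and $\ell=100\Lambda/\eta$, so that the rectangles have length $100L/\eta$ and width $L$. Tracks of $(1+u)/2$ are called *white*, and tracks of $(1-u)/2$ are called *black*.

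**Lemma 2.** *Under the hypotheses of the theorem there is a deterministic time $\theta_1<\theta_*$ with the following property. With probability at least $1-5\eta$, either the sample is locked by time $\theta_*$, or at time $\theta_1$ it has a white and a black track with the same direction.*

This is deduced from Lemma 1 in Appendix B.

### 2.5 Why the probability is at least one half

We now prove the theorem from Lemma 2. Let $\mathcal M_\pm$ be the events that the sample is locked to $\pm1$ by time $\theta_*$. They have a common probability $\mu$. Let $\mathcal E$ be the event that there are parallel white and black tracks at time $\theta_1$. Events about tracks depend only on the signs of finitely many sums of $u$, so they are measurable.

A white and a black track cannot have directions differing by $\eta$ or more. To see this, translate one by a period so that the centres of the two rectangles are within distance $L$. Since $\sin\eta\ge\eta/2$, each curve crosses the infinite strip of width $L$ containing the other. The two curves then join different pairs of opposite sides of a parallelogram, so they meet. At the meeting point, the same sum of $u$ would be both positive and negative.

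On $\mathcal E$, therefore, all directions of white tracks lie in an arc of length $2\eta$. Split the directions into $I=[\beta,\beta+\pi/2)$ and its complement $I'$. By averaging over $\beta$, we can choose it so that

$$\mathbb P\big(\mathcal E\text{ holds and there are white tracks in both }I\text{ and }I'\big)\le2\eta.$$

Define

$$\mathcal A=\mathcal M_+\cup\big(\{\text{some white track has direction in }I\}\setminus\mathcal M_-\big),$$

and define $\mathcal B$ in the same way with $I'$. By monotonicity both events are increasing in $\phi_0$. A quarter turn of the grid shows that $\mathbb P(\mathcal A)=\mathbb P(\mathcal B)$. Lemma 2 gives

$$\mathbb P(\mathcal A\cup\mathcal B)\ge1-\mu-5\eta,\qquad \mu\le\mathbb P(\mathcal A\cap\mathcal B)\le\mu+7\eta.$$

Adding the two lower bounds, $\mathbb P(\mathcal A)\ge(1-5\eta)/2$.

Increasing events of independent variables are positively correlated (Harris, 1960). Hence

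$$\mu+7\eta\ge\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\ge\tfrac14(1-5\eta)^2,$$

so $2\mu\ge\frac12-19\eta$. Replacing $\eta$ by $\eta/19$ proves the theorem. ∎

## 3 Examples

### 3.1 Two samples in one dimension

On a ring, walls are points and have nothing to straighten. Here memorisation does require a patch comparable to the sample. For an absolute constant $c>0$,

$$\mathbb P(\phi\text{ converges to a training sample})\le2e^{-c\lfloor\Lambda/2\rfloor}.\tag{8}$$

To prove this, replace $w$ by $\sqrt w$ in the definitions of $z,\theta,b,G$, and let $A$ average over $w$ sites. Let $B$ be a block of $\Delta+1$ consecutive sites on which $G\ge10$. Every patch centred in $B$ contains $B$. So long as $z\ge8$ on $B$, we therefore have there

$$\partial_\theta z\ge \frac1w-2e^{-2\min(\theta,\sqrt w)}\ge-2e^{-2\theta}.$$

Thus $z\ge9$ on $B$ for all time, and the sample cannot converge to $-1$.

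The condition on $G$ holds if $\sum_B\phi_0\ge12\sqrt w$ and, on each side of $B$, the first $\Delta$ partial sums of $\phi_0$ stay above $-\sqrt w$. These three events are independent. The first has probability bounded below, and the others each have probability at least $\frac12$ by Kolmogorov's inequality. They involve fewer than $2w$ sites, so the ring contains $\lfloor\Lambda/2\rfloor$ independent trials. Sign symmetry now gives (8).

### 3.2 An arbitrary binary image

The memorised image need not be featureless. Take any $\varphi\in\{\pm1\}^{L\times L}$, and train the non-equivariant local score machine of Kamb & Ganguli on $\{\varphi,-\varphi\}$. Its evolution is (1) with

$$m(x)=\varphi(x)\tanh\Big(\frac{\sqrt{\bar\alpha}}{1-\bar\alpha}\sum_{y\in\Omega_x}\varphi(y)\phi(y)\Big).$$

The substitution $\phi\mapsto\varphi\phi$ preserves the law of the noise and recovers the two-sample machine. Under the hypotheses of the theorem, the output is therefore exactly $\varphi$ or $-\varphi$ with probability at least $\frac12-\eta$.

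### 3.3 Samplers with finitely many steps

The theorem concerns the exact ODE. After $M$ Euler steps, pixels at sup-distance greater than $2M\Delta$ are independent, so the number of steps must grow with $\Lambda$ for the effect to appear.

There is also a heuristic reason, not used in any proof, why the effect is easy to miss. The time average obeys $\partial u/\partial\log\theta=m-u$, which resembles a nonlocal Allen–Cahn equation. Motion by curvature would then give $\xi\sim\Delta\sqrt{\log\theta}$, and over a limited range of noise levels this looks like saturation. Our theorem requires large $\Delta$, and it does not conflict with the early-time measurements of Neogi & Iqbal at $\Delta=2$.

## 4 Conclusion

We have shown that the two-sample ELS machine keeps building spatial mutual information after its diffusive regime. Correlations have range $O(\Delta)$ during that regime. By the end they span grids of side nearly $\Delta^{5/4}$, where asymptotically at least half of the samples are exact training images. Locality alone is thus a weaker protection against memorisation in two dimensions than in one.

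We do not claim that either constant is optimal. The exponent $5/4$ balances the roughness of the initial patch sums against the separation needed in Lemma 1, and we prove nothing about the final samples on larger two-dimensional grids. The percolation picture of Barros et al. suggests that $1/2$ could be raised to about $0.62$, the probability that a cluster of one colour wraps the torus in two independent directions. It would also be interesting to treat the stochastic sampler, and trained networks.

## A Straightness of separated walls

Here we prove Lemma 1. In both appendices, $c$ and $C$ denote positive absolute constants that may change from line to line. Put

$$T=C_0s\ell^2,\qquad k=T/\lambda^3,\qquad K=C_0/\lambda^3.$$

The absolute constant $C_0\ge1$ is fixed in A.5, and $\lambda\le1/500$ is a sufficiently small multiple of $\delta$. The hypothesis reads $k\le\min(w,\operatorname{dist}(R,U))$. In particular $1\le s\le T\le\lambda^3w$.

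### A.1 Sliding the two regions together

Let $e$ be a shortest vector from a point of $R$ to a point of $U$. It exists because squared distances are integers. Put $\nu=e/|e|$. By a symmetry of the lattice we may assume $\nu_2\ge|\nu_1|$.

Translate $p$, and with it $R$, by $e-e_2$, where $e_2=(0,1)$. This does not affect the directions of tracks. There is now a site $o\in R$ with $o+e_2\in U$. Moreover, for $v\in\mathbb Z^2$,

$$(R+v)\cap U=\emptyset\qquad\text{whenever }v\cdot\nu\le-|v|^2/k.\tag{9}$$

Indeed, for such $v$,

$$|e+v-e_2|^2-|e|^2\le2|v|^2+2+2|e|(v\cdot\nu-\nu_2)\le2-\sqrt2k<0.$$

In particular $R$ and $U$ are disjoint. We call the sites in neither set the *gap*.

A *link* is a vertical segment from a *foot* $a\in R$ up to a *head* $a+te_2\in U$ whose intermediate sites all lie in the gap. It is *thin* if its length $t$ is at most $T$. Moving a patch by one site changes its sum of $p$ or $q$ by at most $w$. So if $\Omega$ is the patch about either end of a link, (7) gives

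$$\sum_\Omega(1-p-q)\le(t+2s)w,\qquad \Big||R\cap\Omega|-\frac{w^2}2\Big|\le(t+s)w.\tag{10}$$

For a thin link, $\Omega$ thus contains at most $3Tw$ gap sites.

By (9), a site of $R$ lying above a site of $U$ in the same column is more than $k/\sqrt2$ away from it. Consecutive feet in a column, and consecutive heads, therefore have at least $k/2$ gap sites between them. Since $6T\le k$,

$$\text{the patch about either end of a thin link contains at most }2w\text{ feet and }2w\text{ heads.}\tag{11}$$

### A.2 Flatness near a thin link

Let $a$ be the foot of a thin link, and let $H_a=\{x:(x-a)\cdot\nu<0\}$. We claim that

$$\sum_{\Omega_a}\big(|p-1_{H_a}|+|q-1_{H_a^c}|\big)\le C\lambda w^2.\tag{12}$$

Let $N(v)$ count the sites $x\in R\cap\Omega_a$ with $x+v\in\Omega_a\setminus R$. If $v$ is as in (9), then $x+v$ is a gap site, so $N(v)\le3Tw$. If $v,v'$ lie in the same closed quadrant, then $N(v+v')\le N(v)+N(v')$, because the intermediate site stays in the square.

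Suppose $|v|\le2w$ and $v\cdot\nu\le-\lambda w$, and put $j=\lceil32w/(\lambda k)\rceil$. By rounding down the multiples of $v/j$, write $v$ as a sum of $j$ lattice vectors $v_i$ in one quadrant, each within $\sqrt2$ of $v/j$. Then

$$v_i\cdot\nu\le-\frac{\lambda^2k}{64}+\sqrt2,\qquad \frac{|v_i|^2}k\le\frac{\lambda^2k}{128}+\frac4k.$$

Since $\lambda^2k\ge500$, each $v_i$ is as in (9). Hence $N(v)\le3jTw\le192\lambda^2w^2$.

Let $n_+$ count the sites of $R\cap\Omega_a$ with $(x-a)\cdot\nu\ge\lambda w/2$. Let $n_-$ count the sites of $\Omega_a\setminus R$ with $(x-a)\cdot\nu\le-\lambda w/2$. Summing the last bound over $v$ gives $n_+n_-\le C\lambda^2w^4$.

The band between these two levels has at most $2\lambda w^2$ sites. The central symmetry of $\Omega_a$ and (10) then give $|n_+-n_-|\le C\lambda w^2$. Thus $n_++n_-\le C\lambda w^2$, so $R$ and $H_a$ differ on at most $C\lambda w^2$ sites of $\Omega_a$. The first inequality of (10) now gives (12).

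### A.3 Thin links follow a line

Call two thin links *neighbours* if their feet are within sup-distance $3\Delta/2$. Let $\mathcal C$ be the connected cluster containing the link at $o$. We claim that any two feet $a,a'$ of $\mathcal C$ satisfy

$$|(a-a')\cdot\nu|\le C\lambda\big(w+|a-a'|\big).\tag{13}$$

First take neighbours, and put $d=|(a-a')\cdot\nu|$. Both patches contain all sites within $\Delta/4$ of the midpoint. On these sites $H_a$ and $H_{a'}$ differ in at least $cw\min(d,w)-Cw$ places. Applying (12) at both feet gives $d\le C\lambda w$.

In general, take a shortest chain of neighbours from $a$ to $a'$. Let $\tau$ be a unit vector perpendicular to $\nu$, and let $d_i$ be the component of the $i$-th step along $\tau$. Put $r_0=3\Delta/(2|\tau|_\infty)$ and $r_1=C\lambda w$. Consecutive links are neighbours and the others are not, so

$$|d_i|\le r_0+r_1,\qquad |d_i+d_{i+1}|\ge r_0-r_1,\qquad |d_i+d_{i+1}+d_{i+2}|\ge r_0-r_1.$$

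If $d_i+d_{i+1}$ and $d_{i+1}+d_{i+2}$ had opposite signs, the first two bounds would put the triple sum in $[-2r_1,2r_1]$, contradicting the third. All double steps therefore have the same sign. The chain has at most $C(1+|a-a'|/w)$ steps, which proves (13).

### A.4 A flux inequality

Let $\chi$ be the function that clips a real number to $[-w/2,w/2]$. Let $J,J'$ be links with feet at heights $y,y'$ and with lengths $t,t'$. If their columns are within distance $\Delta$, define

$$F(J,J')=\chi(y'+t'-y-t)-\chi(y'-y),$$

and otherwise put $F(J,J')=0$. The definition gives four properties:

- $F$ is antisymmetric, and for each $J$ it is nonzero for only finitely many $J'$.
- $F(J,J')\ge0$ if $t'\ge t$.
- $F(J,J')\ge\min(t'-t,\Delta/2)$ if $t'\ge t$, the columns are within $\Delta$, and $|y'-y|\le\Delta/2$.
- $F$ vanishes between thin links that are not neighbours.

We claim that every thin link $J$ satisfies

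$$\sum_{J'}F(J,J')\le4sw.\tag{14}$$

Let $a$ be its foot. For a site $x\in\Omega_a$ at height $x_2$, we have

$$1_R(x)+1_U(x+te_2)-1\le\sum_{J'}\Big(1[x_2<y'+t'\le x_2+t]-1[y'<x_2<y'+t']\Big),\tag{15}$$

where the sum runs over links in the column of $x$.

To check (15), suppose first that $x$ is an intermediate site of a link, which is then unique. If $x+te_2$ is an intermediate site of the same link, the left side is $-1$ and the right side is at least $-1$. If it is not, the left side is at most $0$ and the right side is at least $0$. For any other $x$ the right side is nonnegative. The left side is positive only if $x\in R$ and $x+te_2\in U$, and then the segment between them contains a link, which contributes $1$.

Now sum (15) over $x\in\Omega_a$. By (7), the left side is at least $-2sw$. A link $J'$ in a column of $\Omega_a$ contributes

$$\chi\big(y'-y+\tfrac12\big)-\chi\big(y'+t'-y-t-\tfrac12\big)$$

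to the right side. This equals $-F(J,J')$, plus $\frac12$ if its foot lies in $\Omega_a$, plus $\frac12$ if its head lies in $\Omega_{a+te_2}$. By (11) these halves total at most $2w$, which proves (14).

### A.5 The cluster is long

Suppose that all feet of $\mathcal C$ lie within distance $2\ell w$ of $o$. Divide the columns into blocks of $w'=\lfloor\Delta/20\rfloor$. By (13) and $\nu_2\ge|\nu_1|$, feet of $\mathcal C$ in one block differ in height by at most $\Delta/5$. So (11) gives $|\mathcal C|\le C\ell w$.

Say that a link is *seen* from a foot $a$ of $\mathcal C$ if it lies within horizontal distance $\Delta/10$ and vertical distance $\Delta/5$ of $a$. Consider a column within $\Delta/10$ of $a$ that has no seen link. Either it has no site of $R$ at relative heights in $[-\Delta/5,-\Delta/10)$, or it has no site of $U$ at relative heights in $(\Delta/10,\Delta/5]$. In both cases it contributes at least $cw$ to (12). Hence, in the block of $a$ and in the next block, at least $90\%$ of the columns contain a link seen from $a$. Any seen link that is thin belongs to $\mathcal C$.

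Call a block *$j$-good* if at least half of its columns contain a link of $\mathcal C$ of length at most $j$. By (10), $\Omega_o$ has at most $3sw$ gap sites. So the block of $o$ is $C_1s$-good for an absolute constant $C_1$, provided $C_0\ge C_1$.

Suppose a block is $j$-good and the next block is not $(j+D)$-good, where $D>0$ and $j+D\le T$. Let $S$ be the set of links of $\mathcal C$ of length at most $j$, and sum (14) over $J\in S$. The terms with $J'\in S$ cancel. All other terms are nonnegative, since a link outside $S$ that is shorter than $J$ is thin and is not a neighbour of $J$.

The first block has at least $w'/2$ links of $S$. From the foot of any one of them, at least $2w'/5$ links longer than $j+D$ are seen in the second block. Every pair from these two families has $F\ge D$. Therefore

$$\tfrac15w'^2D\le4sw|\mathcal C|\le Cs\ell w^2.$$

This is false for $D=C_2s\ell$, where $C_2$ is a large absolute constant not depending on $C_0$.

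By induction, the $i$-th block to the right of $o$ is $(C_1s+iC_2s\ell)$-good, so long as this number is at most $T$. Take $C_0=C_1+103C_2$ and $i=\lceil100\ell\rceil+2$. Since $w'\ge w/50$, this gives a foot farther than $2\ell w$ from $o$, a contradiction.

### A.6 The two tracks

Follow a chain of neighbours from $o$ until it first leaves the disc of radius $2\ell w$, and join consecutive feet by segments. By (13), with $\lambda$ a small multiple of $\delta$, part of this polygon crosses lengthwise an $\ell w\times\delta\ell w$ rectangle of direction $\tau$.

Each point of the polygon is within sup-distance $3\Delta/4$ of a foot $a$, and within $C\lambda w$ of the boundary of $H_a$. After a shift by $-\Delta\nu/8$, the sites within $\Delta/10$ of that point lie in $\Omega_a\cap H_a$. By (12), the shifted curve is a track of $p$. The shift by $+\Delta\nu/8$ is likewise a track of $q$. ∎

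## B Late-time description of the reverse process

Here we prove Lemma 2. The symbol $k$ is redefined in this appendix. Put

$$h=\frac\eta\Lambda,\qquad k=\frac{c_1w}{\Lambda^2\log(2\Lambda)},\qquad s=\frac{c_2k}{\Lambda^2},\qquad \varepsilon=\frac s{2w}.$$

We choose $c_1$ small, then $c_2$ small, then $C_\eta$ large, all depending only on $\eta$. The hypothesis on $\Delta$ ensures that $s\ge1$. Let $z^\pm,m^\pm,u^\pm$ denote the solutions of (2) started from $G\pm h$.

### B.1 A time at which little moves

For a solution of (2) with any initial value $G$, define

$$Q=\theta\langle Gu\rangle+\tfrac12\theta^2\langle uAu\rangle,\qquad \mathcal D=\theta^{-1}\langle|z|-zu\rangle\ge0.$$

Since $A$ is symmetric, (3) gives $Q'=\langle zm\rangle$ and $2Q=\theta\langle(z+G)u\rangle$. For $\theta\ge1$ we also have $|z|-zm\le1/b\le8$. Hence

$$\frac{d}{d\theta}\frac Q{\theta^2}=\frac{\langle zm-zu-Gu\rangle}{\theta^2}\ge\frac{\mathcal D}\theta-\frac{8+\langle|G|\rangle}{\theta^2}.$$

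As $|Q|/\theta^2\le\frac12+\langle|G|\rangle$ for $\theta\ge1$, integration gives

$$\int_1^\infty\mathcal D\,\frac{d\theta}\theta\le9+3\langle|G|\rangle.$$

Apply this to $z^\pm$ and take expectations. We obtain a deterministic time $\theta_1\in[\sqrt{\theta_*},\theta_*/6]$ at which

$$\mathbb E(\mathcal D^++\mathcal D^-)\le C/\log\theta_*.\tag{16}$$

### B.2 Regularity of the noise

The field $G=wA\phi_0$ has unit variance, and its $L^2$ metric satisfies $d(x,y)^2\le C|x-y|/w$. For $r\le2$, the grid is therefore covered by $\mathcal N(r)\le(C\Lambda/r^2)^2$ balls of $d$-radius $r$. Dudley's (1973) bound for a centred Gaussian field states that

$$\mathbb E\max_{d(x,y)\le r_0}|G(x)-G(y)|\le C\int_0^{r_0}\sqrt{\log(2\mathcal N(r))}\,dr.$$

It gives $\mathbb E\max|G|\le C\sqrt{\log(2\Lambda)}$, and

$$\mathbb E\max_{|x-y|\le k}|G(x)-G(y)|\le C\sqrt{\frac kw\log\frac{2L}k}\le\frac{C\sqrt{c_1\log(2/c_1)}}\Lambda.$$

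Note also that $\Lambda^2/\varepsilon^2$ is a constant times $\Lambda^{10}\log^2(2\Lambda)$, whereas $\log\theta_*=C_\eta\Lambda^{11}$. By these bounds, (16) and Markov's inequality, each of the following holds with probability at least $1-\eta$:

$$\max_{|x-y|\le k}|G(x)-G(y)|\le\frac h2,\qquad \max|G|+h\le\varepsilon\theta_1,\qquad (\mathcal D^++\mathcal D^-)(\theta_1)\le\frac{2\varepsilon^2}{\Lambda^2}.\tag{17}$$

We assume all three until B.5. Comparing $z^\pm$ with translates of $z$, the first gives, at all times,

$$z^-(x)+\frac h2\le z(y)\le z^+(x)-\frac h2\qquad\text{for }|x-y|\le k.\tag{18}$$

### B.3 The approximate majority rule

At time $\theta_1$ define

$$R=\{z^-\ge-\varepsilon\theta_1\},\quad p=\frac{1+u^-}2\,1_R,\qquad U=\{z^+\le\varepsilon\theta_1\},\quad q=\frac{1-u^+}2\,1_U.$$

Outside $R$ we have $|z^-|-z^-u^-\ge\varepsilon\theta_1(1+u^-)$. By (17), the sum of $(1+u^-)/2$ over the grid sites outside $R$ is therefore at most $\varepsilon w^2$. On $R$, (3) and (17) give $Au^-\ge-2\varepsilon$. Hence $Ap\ge\frac12-2\varepsilon$ on $R$. The same argument applies to $q$, so (7) holds.

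Call the outcome *decided* if $z^+$ is locked to $+1$, or $z^-$ is locked to $-1$, by time $\theta_*$. If $R$ or $U$ is empty, the outcome is decided.

Otherwise let $c_0$ be a small absolute constant, fixed in B.4, and suppose that $\operatorname{dist}(R,U)\ge c_0k$. For $c_2$ small we have

$$Ks\ell^2=K(100/\eta)^2c_2k\le c_0k\le w,$$

so Lemma 1 applies. Since $p\le(1+u)/2$ and $q\le(1-u)/2$, we obtain a white and a black track with the same direction.

### B.4 The case of nearby regions

It remains to treat $\operatorname{dist}(R,U)<c_0k$. We show that the outcome is then decided.

We need a Poincaré inequality. If $g\ge0$ and $f(y)-f(x)\le g(x)$ whenever $|x-y|\le k$, then on any patch

$$\operatorname{avg}\big|f-\operatorname{avg}f\big|\le\frac{Cw}k\operatorname{avg}g.\tag{19}$$

Indeed, consider $\sum(f(x+v)-f(x))_+$, summed over pairs of sites in the patch. As in A.2, it is subadditive in $v$ on each quadrant, and it is at most $\sum g$ when $|v|\le k$. Each displacement within the patch is a sum of at most $Cw/k$ such vectors in one quadrant. Summing over $v$ gives (19).

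Put $\gamma=1-p-q$. By (18), $p(y)+q(x)\le1$ for $|x-y|\le k$. So $\gamma\ge0$, and (19) applies to both $p$ and $q$ with $g=\gamma$.

Let $x\in R$ be within $c_0k$ of $U$. By (7), the averages of $p$ and $q$ on $\Omega_x$ are at least $\frac25$, and $A\gamma(x)\le2(s+c_0k)/w$. By (19), their mean deviations are at most $C(c_2+c_0)$. For $c_0,c_2$ small, $R\cap U$ therefore fills $99\%$ of $\Omega_x$. In particular $R\cap U$ is nonempty. The same conclusion holds at every $x\in R\cap U$, and there $A\gamma(x)\le2s/w$.

Every site $y$ is within $\Delta/2$ of $R\cap U$. Otherwise let $x$ be the nearest point of $R\cap U$. The open disc about $y$ through $x$ misses $R\cap U$, yet contains a disc of diameter $\Delta$ inside $\Omega_x$, which is impossible.

Every square of half-side $\lfloor\Delta/2\rfloor$ thus lies in a patch on which $\sum\gamma\le2sw$. Consequently

$$\langle u^+-u^-\rangle\le2\langle\gamma\rangle\le Cs/w.$$

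Since $m^+\ge m^-$ at all times, there is a time $\theta'\in[\theta_1/2,\theta_1]$ with $\langle m^+-m^-\rangle\le Cs/w$. The average of $m^+-m^-$ on any one patch is then at most $C\Lambda^2s/w=Cc_2k/w$.

At this time put $f=1_{\{z>0\}}$. For $C_\eta$ large, $b(\theta')h\ge2$. If $f(y)>f(x)$ with $|x-y|\le k$, then (18) gives $m^+(x)-m^-(x)\ge2\tanh1>1$. So (19) applies with $g=m^+-m^-$. For $c_2$ small, $f$ takes a single value on at least $90\%$ of each patch. That value is the same for all patches, since averages on adjacent patches differ by at most $1/w$.

Suppose the value is $1$. Then $z^+\ge h/2$ on $90\%$ of every patch, so everywhere

$$\partial_\theta z^+\ge0.9\tanh1-0.1>\tfrac12.$$

This bound persists, because $z^+$ then increases and $b$ is nondecreasing. Since $z^+(\theta')\ge-2\theta_1$, the solution $z^+$ is positive everywhere by time $6\theta_1\le\theta_*$. If the value is $0$, the same argument locks $z^-$ to $-1$. In either case the outcome is decided.

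### B.5 Removing the shift

The solution $z^+$ arises from the noise $\phi_0+h/w$. This shift has Euclidean norm $hL/w=\eta$, so it changes the law of the noise by at most $\eta$ in total variation. By monotonicity, whenever $z$ is locked to $+1$, so is $z^+$. The probability that $z^+$ is locked to $+1$ by time $\theta_*$ while $z$ is not is therefore at most $\eta$. The same holds for $z^-$ and $-1$.

Excluding these two events and the three failures of (17), the sample is either locked by time $\theta_*$ or has parallel white and black tracks at time $\theta_1$. The excluded probability is at most $5\eta$, which proves Lemma 2. ∎
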